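# Exact Data-Based Stabilizability Tests for a Class of Multi-Parameter Systems via Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one linear, possibly time-varying, output-feedback controller stabilizes every discrete-time plant that agrees with prior knowledge and noisy input-output data. The plant is a strictly proper linear fractional representation that is affine in any number of constant real parameters. We impose two rank conditions on the uncertainty channel and assume that only finitely many complex parameters produce an unstable uncontrollable or unobservable mode. We then obtain a necessary and sufficient test in closed form if the compatible parameters form a box. If each of these complex parameters produces just one such mode, we also obtain a closed-form exact test for ellipsoids of any dimension, and an exact potential-theoretic test for all compact planar sets. The hypotheses on the plant hold generically if it has at least as many states, inputs and outputs as uncertainty channels. The controllers are periodic and use the plant itself to evaluate polynomials in the unknown parameters.

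## 1. INTRODUCTION

Prior knowledge and a finite noisy record confine an unknown plant to a set. The record is called informative for stabilization if one controller stabilizes this whole set (van Waarde et al., 2020). A satisfactory test for informativity should

- respect the *structure* with which physical parameters enter the model, and
- be *exact*, so that its failure shows that the data are insufficient.

Linear fractional representations (LFRs) meet the first requirement. Berberich et al. (2023) combine them with data-dependent multipliers, and Holicki and Scherer (2022) extend the analysis part to input-output data by lifting. Their conditions are sufficient. Other design results are tied to a fixed type of certificate, usually a common Lyapunov function (van Waarde et al., 2022; Miller et al., 2022; Li et al., 2024; Kristović et al., 2026). If such a test fails, a stabilizing controller may still exist.

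The underlying difficulty is robust synthesis for constant real parameters, where even analysis is NP-hard (Nemirovskii, 1993). Exact solutions with time-invariant controllers are known for an uncertain gain (Tannenbaum, 1980) and for convex uncertainty of rank one (Rantzer and Megretski, 1994). Periodic controllers stabilize finite families and can improve gain margins (Khargonekar et al., 1985), although strict causality limits the improvement (Wu et al., 2024). For general compact families, Shakouri et al. (2026) show that nonlinear dynamic feedback is needed.

In this paper we determine the exact limit of linear feedback for a class of LFRs with arbitrarily many parameters. The limit is set by the *complex* parameters at which the plant has an unstable uncontrollable or unobservable mode $\lambda$. Suppose, for instance, that the data confine the parameters to the Euclidean unit ball. Under the hypotheses in the abstract, the data are informative if and only if
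$$
\|\delta\|^2+|1-\delta^\top\delta|>\tfrac12\big(|\lambda|^2+|\lambda|^{-2}\big)
$$
holds for each of the finitely many such pairs $(\delta,\lambda)$. We are not aware of an earlier exact test of this kind for several parameters.

The controller imitates a gain-scheduled one (Packard, 1994) without measuring the parameters. Evaluating polynomials in an unknown gain by linear probing goes back to Miller (2003) in continuous time, where probing can be arbitrarily fast. In discrete time, each multiplication takes a step during which the unstable modes grow. Exactness therefore requires evaluating nearly extremal polynomials in several variables with asymptotically no wasted steps. This is the main technical task below.

*Outline.* Section 2 reduces informativity to a problem about polynomial matrices in which the plant dynamics no longer appear. Section 3 solves this problem for ellipsoids, boxes and planar sets. Sections 4 and 5 contain an example and conclusions.

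*Notation.* We write $M^+$ for the pseudoinverse of $M$, and $\rho_1(M)\ge\rho_2(M)\ge\dots$ for the moduli of its eigenvalues. Norms are Euclidean or spectral, and $\|H\|_\Omega:=\max_{\delta\in\Omega}\|H(\delta)\|$. The transpose $^\top$ never involves conjugation. An eigenvalue is unstable if its modulus is at least one.

## 2. STABILIZATION VIA LIFTING

For real matrices and $x(k)\in\mathbb R^n$, consider
$$
\begin{pmatrix}x(k+1)\\ z(k)\\ y(k)\end{pmatrix}
=\begin{pmatrix}A&B_w&B_u\\ C_z&0&D\\ C_y&0&0\end{pmatrix}
\begin{pmatrix}x(k)\\ w(k)\\ u(k)\end{pmatrix},\qquad w(k)=\Delta z(k).\tag{1}
$$
Here $\Delta=\operatorname{diag}(\delta_1I_{q_1},\dots,\delta_mI_{q_m})$ has size $q=q_1+\dots+q_m$, and $\delta\in\mathbb R^m$ is constant and unknown. We abbreviate
$$
A(\delta):=A+B_w\Delta C_z,\qquad B(\delta):=B_u+B_w\Delta D .
$$

**Assumption 1.** $D$ has full row rank and $C_yB_w$ has full column rank.

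The second condition implies Assumption 4 of Holicki and Scherer (2022) with $\sigma=h-1$. The first is its counterpart for the control input.

### 2.1 Incorporating Data

Suppose that an initial state and an input-output trajectory of length $h\ge2$ have been recorded. Let $\Omega\subset\mathbb R^m$ be the set of parameters compatible with the prior knowledge, the record and the noise bound. We assume throughout that $\Omega$ is nonempty and compact.

For example, let noise act during the experiment through $w=\Delta z+n_*$. By Assumption 1, the record determines $w(k)$ and $z(k)$ recursively for $k\le h-2$. The stacked noise is then an affine function of $\delta$. A weighted energy bound thus confines $\delta$ to an ellipsoid, provided that the resulting set is bounded. Measurement noise, in contrast, can lead to nonconvex sets.

**Definition 2.** The data are *informative* if there is a causal linear controller $u(k)=\sum_{l\le k}K_{kl}\,y(l)$ for which the closed-loop maps $x(k)=\Phi_k(\delta)x(0)$ satisfy $\|\Phi_k\|_\Omega\to0$.

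No bound on the gains or the memory is imposed. Whenever we prove informativity, we obtain a finite-dimensional periodic controller that renders the loop exponentially stable, uniformly on $\Omega$.

### 2.2 Critical Parameters

For $\delta\in\mathbb C^m$, the *fixed modes* are those eigenvalues of $A(\delta)$, counted with multiplicity, that lie outside the controllable and observable part of the Kalman decomposition of $(A(\delta),B(\delta),C_y)$.

Let $\mathcal V\subset\mathbb C^m$ be the common zero set of all polynomials that vanish on $\Omega$. If $\Omega$ has interior points, then $\mathcal V=\mathbb C^m$. We call $\delta\in\mathcal V$ *critical* if it has an unstable fixed mode.

**Assumption 3.** There are only finitely many critical parameters $\delta^1,\dots,\delta^J$.

We denote the unstable fixed modes at $\delta^j$ by $\lambda_{j1},\dots,\lambda_{jk_j}$, ordered by decreasing modulus. The whole configuration is symmetric under complex conjugation. Subsection 2.6 discusses both assumptions.

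### 2.3 Lifted Representations

**Definition 4.** A real polynomial matrix $H$ has *depth at most $d$* if
$$
H(\delta)=\mathsf D+\mathsf C\hat\Delta(I-\mathsf T\hat\Delta)^{-1}\mathsf B,\qquad \hat\Delta:=I_d\otimes\Delta,\tag{2}
$$
with constant real matrices, where $\mathsf T$ is strictly block lower triangular with $q\times q$ blocks.

In other words, $H(\delta)$ can be applied to a vector by $d$ successive multiplications with $\Delta$ and arbitrary constant linear operations. We use the following elementary facts.

- The depth of a sum or product is at most the sum of the depths. Hence the depth of any real polynomial matrix is bounded in terms of its size and degree.
- Transposition preserves depth. To see this, transpose (2) and reverse the order of the blocks.
- A $k\times k$ minor of (2) has total degree at most $kd$, and degree at most $q_id$ in $\delta_i$. The latter holds because it equals a minor of $\left(\begin{smallmatrix}I-\mathsf T\hat\Delta&-\mathsf B\\ \mathsf C\hat\Delta&\mathsf D\end{smallmatrix}\right)$, in which $\delta_i$ enters only $q_id$ columns.

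Division with remainder does not increase the depth either.

**Lemma 5.** Let $\mathcal I\subset\mathbb R[\delta]$ be an ideal of finite codimension. There are an integer $s$ and a column $f$ with entries in $\mathcal I$ such that every square $H$ of depth at most $d$ can be written as
$$
H=H_0+F^\top H_1F,\qquad F:=I\otimes f,
$$
where $\deg H_0\le2s+2$ and $H_1$ has depth at most $d$.

**Proof.** Choose $s$ such that each polynomial is congruent modulo $\mathcal I$ to one of degree at most $s$. Let $f$ list a basis of the elements of $\mathcal I$ of degree at most $s+1$.

Put $Z:=(I-\mathsf T\hat\Delta)^{-1}\mathsf B$ and choose $\bar Z\equiv Z$ of degree at most $s$. The entries of $\mathsf B-(I-\mathsf T\hat\Delta)\bar Z$ lie in $\mathcal I$ and have degree at most $s+1$. This matrix therefore equals $\mathsf B_1F$ for a constant $\mathsf B_1$, and
$$
H=(\mathsf D+\mathsf C\hat\Delta\bar Z)+H'F,\qquad H':=\mathsf C\hat\Delta(I-\mathsf T\hat\Delta)^{-1}\mathsf B_1 .
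$$
Applying the same step to $H'^\top$ completes the proof. ∎

### 2.4 Evaluating Polynomials with the Plant

Let Assumption 1 hold and set
$$
L:=(C_yB_w)^+,\qquad A_z:=A-B_uD^+C_z,\qquad A_e:=(I-B_wLC_y)A .
$$
We first close a preliminary loop, which need not be stable. It uses an unknown-input observer with state $\xi$ and has free inputs $u'$ and $\xi'$:
$$
\begin{aligned}
\tilde x&=\xi+B_wLy,\qquad u=-D^+C_z\tilde x+u',\\
\xi(k+1)&=(I-B_wLC_y)\big(A\tilde x(k)+B_uu(k)\big)+\xi'(k).
\end{aligned}
$$
For $\xi'=0$, the error $e:=x-\tilde x$ satisfies $e(k+1)=A_ee(k)$, and $z=C_ze+Du'$. At time $k+1$ the controller can compute
$$
\begin{aligned}
\tilde w(k)&:=L\big[y(k+1)-C_y\big(A\tilde x(k)+B_uu(k)\big)\big]\\
&\phantom{:}=\Delta Du'(k)+(\Delta C_z+LC_yA)e(k).
\end{aligned}\tag{3}
$$
In the coordinates $X:=(x,e)$, the loop has the state matrix
$$
\mathcal A(\delta)=\begin{pmatrix}A_z&(B_uD^++B_w\Delta)C_z\\0&A_e\end{pmatrix}.
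$$
Its characteristic polynomial does not depend on $\delta$, and all its powers are affine in $\delta$.

Let $\mathcal R(\delta)$ and $\mathcal O(\delta)$ be the $2n$-step reachability and observability matrices of this loop for the input $(u',\xi')$ and the output $(y,\xi)$. The loop arises from the plant by adding directly actuated and measured states and applying static output feedback. It thus has the same fixed modes as the plant.

**Lemma 6.** Let $P$ have depth at most $d$, let $N=d+6n$ and let $\eta>0$. There is a finite-dimensional $N$-periodic controller for which the map $X(0)\mapsto X(N)$ differs on $\Omega$ by at most $\eta$ from
$$
\mathcal A^N+\mathcal RP\mathcal O.\tag{4}
$$
All controller states other than $\xi$ are reset in every period.

**Proof.** Represent $P$ as in (2) and let $\kappa>0$. Each period has four phases, and $\xi'=0$ in the first three.

*Measure.* For $2n$ steps, apply $u'=0$ and record $o:=\mathcal OX(0)$.

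*Evaluate.* In the $t$-th of the next $d$ steps, apply $u'=D^+v_t$ with
$$
v_t:=\kappa\mathsf B_to+\sum_{l<t}\mathsf T_{tl}\tilde w_l ,
$$
where $\tilde w_l$ is the signal (3) belonging to the $l$-th of these steps. The stacked signals satisfy $\tilde w=\hat\Delta v+r$. Since $e$ evolves autonomously, $r$ is a linear function of $X(0)$ that does not depend on $\kappa$. The controller therefore knows
$$
b:=\mathsf Do+\kappa^{-1}\mathsf C\tilde w=P(\delta)o+\kappa^{-1}\mathsf C(I-\hat\Delta\mathsf T)^{-1}r .
$$

*Erase.* Let $u'_1,\dots,u'_d$ be the inputs just applied. Choose $2n$ further inputs such that the vector polynomial $\sum_{t=1}^{d+2n}u'_t\,\zeta^{d+2n-t}$ is divisible by $\det(\zeta I-\mathcal A)$. They are obtained by polynomial division, so they are linear in $u'_1,\dots,u'_d$ with coefficients independent of $\delta$. By the Cayley–Hamilton theorem, the joint contribution of these $d+2n$ inputs to the state is exactly zero for every $\delta$.

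*Act.* Apply the entries of $b$ as the inputs $(u',\xi')$ of the last $2n$ steps.

We obtain $X(N)=\mathcal A^NX(0)+\mathcal Rb$. Since $\Omega$ is compact, it remains to take $\kappa$ large. ∎

### 2.5 Main Result

**Theorem 7.** Under Assumptions 1 and 3, the following statements are equivalent.

1. The data are informative.
2. There are $d\ge1$ and a square polynomial matrix $H$ of depth at most $d$ such that
$$
\rho_1(H(\delta))<1\ \text{ on }\Omega,\qquad \rho_l(H(\delta^j))\ge|\lambda_{jl}|^d\ \text{ for all } j \text{ and } l\le k_j.\tag{5}
$$
3. Some finite-dimensional periodic controller stabilizes (1) exponentially and uniformly on $\Omega$.

In particular, the data are informative if there is no critical parameter.

**Proof.** Clearly, 3 implies 1.

*1 implies 2.* Take $H=\Phi_d$ with $\|\Phi_d\|_\Omega<1$. In closed loop, $z(k)$ is a linear function of $x(0),w(0),\dots,w(k-1)$, so $H$ has depth at most $d$. Moreover, $\Phi_d-A(\delta)^d$ maps into the reachable subspace and vanishes on the unobservable subspace. Hence the $d$-th powers of the fixed modes are eigenvalues of $\Phi_d$, with their multiplicities.

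*2 implies 3.* By compactness, $\|H^M\|_\Omega=O(\beta^M)$ for some $\beta<1$. For large $M$, we construct $P$ of depth $dM+O(1)$ for which (4) is small. Below, "bounded" means bounded independently of $M$ and $N$.

For each eigenvalue modulus $\rho\ge1$ of $\mathcal A$, let $\Pi_\rho$ be the spectral projector onto the eigenvalues of that modulus, and let $\Pi:=\sum_\rho\Pi_\rho$. Since the spectrum is constant, these projectors are fixed real polynomials in $\mathcal A$. For the same reason, $\mathcal A^N\Pi_\rho$ has bounded degree and coefficients of size $O(N^{2n}\rho^N)$, and $\|\mathcal A^N(I-\Pi)\|_\Omega\to0$.

*Step 1: Isolating the fixed modes.* Let $\mathcal S$ be the $\mathbb C[\delta]$-module of polynomial matrices that agree on $\Omega$ with $\mathcal RP\mathcal O$ for some polynomial $P$. By the Cayley–Hamilton theorem, $\mathcal S$ is invariant under left and right multiplication by $\mathcal A$. Also, $S_1YS_2\in\mathcal S$ for $S_1,S_2\in\mathcal S$ and any polynomial $Y$.

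Fix $\delta^0\in\mathcal V$. At this point, the rank of $\mathcal O\Pi_\rho\mathcal R$ equals that of $\Pi_\rho$ minus the number of fixed modes of modulus $\rho$. Select that many columns $\mathcal R_\rho$ of $\Pi_\rho\mathcal R$ and rows $\mathcal O_\rho$ of $\mathcal O\Pi_\rho$, such that $\mathcal O_\rho\mathcal R_\rho$ is invertible at $\delta^0$. Near $\delta^0$,
$$
\Pi_\rho-\mathcal R_\rho(\mathcal O_\rho\mathcal R_\rho)^{-1}\mathcal O_\rho\tag{6}
$$
is then a projector whose rank is the number of fixed modes of modulus $\rho$ at $\delta^0$. The subtracted term belongs to $\mathcal S$ after multiplication by $\det(\mathcal O_\rho\mathcal R_\rho)$.

If $\delta^0$ is not critical, all projectors (6) vanish. Hence $p\Pi\in\mathcal S$ for some polynomial $p$ with $p(\delta^0)\ne0$. The same holds for $\delta^0\notin\mathcal V$, with $p$ vanishing on $\Omega$. By the Nullstellensatz, there is an integer $E\ge1$ such that
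$$
p\Pi\in\mathcal S\quad\text{whenever $p$ vanishes to order $E$ at }\delta^1,\dots,\delta^J.\tag{7}
$$

At $\delta^j$, denote the sum of the projectors (6) by $\Pi^j$. Near $\delta^j$ we can factor
$$
\Pi^j=\sum_{l=1}^{k_j}a_lb_l
$$
with analytic columns $a_l$ and rows $b_l$, where $a_l$ lies in the range of $\Pi_\rho$ for $\rho=|\lambda_{jl}|$. Here and below, all local objects are chosen real at real points and conjugate at conjugate points.

We claim that, for any polynomial matrix $\Gamma$,
$$
\Gamma-\mathcal A^N\Pi^j\text{ vanishes to order $2E$ at each }\delta^j
\quad\Longrightarrow\quad \Pi\Gamma\Pi-\mathcal A^N\Pi\in\mathcal S.\tag{8}
$$
The polynomials that multiply $\Pi\Gamma\Pi-\mathcal A^N\Pi$ into $\mathcal S$ form an ideal, so it suffices to show that they have no common zero. At a noncritical point, use $p^2$ with $p$ as in (7) and nonzero at that point. At $\delta^j$, write the matrix as
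$$
\Pi(\Gamma-\mathcal A^N\Pi^j)\Pi-\mathcal A^N(\Pi-\Pi^j).
$$
Multiply by the determinants arising in (6), and by a polynomial that is nonzero at $\delta^j$ and vanishes to order $2E$ at the other critical points. The second term then lies in $\mathcal S$. The first becomes a sum of terms $(p_1\Pi)Y(p_2\Pi)$ with $p_1,p_2$ as in (7), so it lies in $\mathcal S$ too. This proves (8).

*Step 2: Passing all fixed modes through one copy of $H^M$.* Near $\delta^j$, write $H=S\Theta S^{-1}$ with analytic $S$ and block diagonal $\Theta$. Each block collects the eigenvalues of one modulus at $\delta^j$, in decreasing order.

For $l\le k_j$, let $s_l$ be the $l$-th column of $S$ and let $t_{l,M}$ be the $l$-th row of $\Theta^{-M}S^{-1}$. Only the block containing the index $l$ has to be inverted, which is possible by (5). Then $t_{l,M}H^Ms_{l'}$ equals one for $l=l'$ and zero otherwise.

By Hermite interpolation, choose real polynomial matrices $U,W$ of bounded degree that agree to order $2E$ at each $\delta^j$ with
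$$
\sum_{l\le k_j}\mathcal A^Na_l\,t_{l,M}\qquad\text{and}\qquad\sum_{l\le k_j}s_lb_l ,
$$
respectively. We use a fixed linear interpolation operator. Then $UH^MW$ agrees to order $2E$ with $\mathcal A^N\Pi^j$ at $\delta^j$.

For each $\eta>0$, Cauchy's estimates on a small polydisc show that the relevant Taylor coefficients of $t_{l,M}$ are $O\big(e^{\eta M}\rho_l(H(\delta^j))^{-M}\big)$. If $N-dM$ is held fixed, (5) thus gives $\|U\|_\Omega=O(e^{2\eta M})$. Since $W$ does not depend on $M$, we conclude that
$$
\|UH^MW\|_\Omega\to0\qquad(M\to\infty).\tag{9}
$$

*Step 3: Counting steps.* Apply Lemma 5 to $H^M$ and the ideal of real polynomials that vanish to order $E$ at the critical points. This gives $H^M=H_0+F^\top H_1F$, where $H_0$ has bounded degree and $H_1$ has depth at most $dM$.

The matrix $\Gamma=UH_0W$ satisfies the hypothesis of (8). Together with (7), this yields, on $\Omega$,
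$$
\Pi UH_0W\Pi-\mathcal A^N\Pi=\mathcal RP_0\mathcal O,\qquad
\Pi UF^\top=\mathcal RP_1,\qquad FW\Pi=P_2\mathcal O
$$
with polynomial matrices $P_0,P_1,P_2$. The left-hand sides are real and of bounded degree, so they range over finite-dimensional spaces. We may therefore take $P_0,P_1,P_2$ real and of bounded degree.

Hence $P:=P_0+P_1H_1P_2$ has depth at most $dM+c$, with $c$ independent of $M$ and $N$. Now fix $N:=dM+c+6n$. On $\Omega$ we have
$$
\mathcal A^N+\mathcal RP\mathcal O=\mathcal A^N(I-\Pi)+\Pi UH^MW\Pi,
$$
which tends to zero uniformly by (9). For large $M$, Lemma 6 provides the required controller. ∎

### 2.6 On Assumptions 1 and 3

Suppose that $D$ and $C_yB_w$ are square and invertible. Since $A(\delta)-B(\delta)D^{-1}C_z=A_z$, the Hautus test shows that $\lambda$ is uncontrollable at $\delta$ exactly if
$$
\ell A_z=\lambda\ell,\qquad \ell B_w\Delta=-\ell B_uD^{-1}\tag{10}
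$$
for some row $\ell\ne0$. Similarly, $\lambda$ is unobservable exactly if
$$
A_ee=\lambda e,\qquad \Delta C_ze=-LC_yAe\tag{11}
$$
for some nonzero $e\in\ker C_y$. If the relevant eigenvalues are simple and $\ell B_w$, $C_ze$ have no zero entries, each eigenvector determines the diagonal of $\Delta$ by entrywise division. The critical parameters then result from two eigenvalue problems.

**Lemma 8.** Suppose that (1) has at least $q$ states, $q$ inputs and $q$ outputs. For all describing matrices outside a proper algebraic subset, Assumptions 1 and 3 hold for every $\Omega$, and $k_j=1$ for all $j$.

**Proof.** Deleting inputs or outputs can only add fixed modes, so we consider the square case. It suffices to have the following properties:

- $D$ and $C_yB_w$ are invertible;
- $A_z$ and $A_e|_{\ker C_y}$ have simple eigenvalues;
- all ratios determined by (10) and (11) are finite and pairwise distinct.

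Indeed, the unobservable subspace and the annihilator of the reachable subspace are then spanned by eigenvectors satisfying (11) and (10). At most one eigenvector qualifies for any given $\delta$.

The complex matrices that violate these properties form a constructible set, and the properties persist under small perturbations. One example therefore proves the claim. Choose $A,B_w,C_y$ such that $C_yB_w$ is invertible, $A$ and $A_e|_{\ker C_y}$ have simple eigenvalues, and $\ell B_w$, $LC_yAe$ have no zero entries for their respective eigenvectors. Each of these requirements is generic. For the last one, note that replacing $A$ by $A+B_wG$ preserves $A_e$ and adds $G$ to $LC_yA$.

A generic $C_z$ makes the ratios from (11) finite, nonzero and distinct. Finally, take $D=I$ and $B_u=tB_0$ with generic $B_0$ and small $t\ne0$. The ratios from (10) are then distinct and of order $t$. ∎

## 3. EXPLICIT TESTS

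By Theorem 7, it remains to determine how fast a polynomial matrix of given depth can grow away from $\Omega$.

### 3.1 Basic Growth Bounds

Siciak's extremal function (Klimek, 1991) is
$$
V_\Omega(\delta):=\sup\Big\{\tfrac1d\log|p(\delta)|\;:\;d\ge1,\ p\in\mathbb C[\delta],\ \deg p\le d,\ \|p\|_\Omega\le1\Big\}.
$$

*Ellipsoids.* Let $\Omega=\{c+G\theta:\theta\in\mathbb R^{m'},\ \|\theta\|\le1\}$, where $G$ has full column rank $m'\ge1$. For $\delta\in\mathcal V$, put $\theta:=G^+(\delta-c)$ and define $v(\delta)\ge0$ by
$$
\cosh 2v(\delta)=\|\theta\|^2+|1-\theta^\top\theta| .
$$
The vectors $\theta^\pm:=(\theta,\pm\sqrt{1-\theta^\top\theta})$ satisfy $(\theta^\pm)^\top\theta^\pm=1$. Each of them thus has the form
$$
a\cosh v(\delta)+\mathrm i\,b\sinh v(\delta)\quad\text{with real orthonormal }a,b.\tag{12}
$$
For real $t$, the first $m'$ coordinates of $a\cos t+b\sin t$ stay in the unit ball. Along this curve, a polynomial of degree $d$ is a trigonometric polynomial of degree at most $d$. Evaluating it at $t=\mathrm iv(\delta)$ gives $V_\Omega(\delta)\le v(\delta)$. Equality is a theorem of Lundin (1985).

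*Boxes.* Let $\Omega=\prod_i[c_i-r_i,c_i+r_i]$ with $r_i>0$, and put
$$
\sigma_i:=\frac{\delta_i-c_i}{r_i},\qquad g_i(\delta_i):=\log\Big|\sigma_i+\sqrt{\sigma_i^2-1}\Big| ,
$$
where the root is chosen such that $g_i\ge0$. Let $\gamma(\delta)\in\mathbb R^q$ list each $g_i(\delta_i)$ exactly $q_i$ times. Let $G_k(\delta)$ be the sum of its $\min(k,q)$ largest entries.

Any $k\times k$ minor $p$ of a matrix of depth at most $d$ satisfies
$$
|p(\delta)|\le 2^m(qd+1)^m\,\|p\|_\Omega\,e^{dG_k(\delta)}.\tag{13}
$$
To see this, expand $p$ in products $\prod_iT_{\alpha_i}(\sigma_i)$ of Chebyshev polynomials. The coefficients are at most $2^m\|p\|_\Omega$ in modulus, and $|T_{\alpha_i}(\sigma_i)|\le e^{\alpha_ig_i}$. Only indices with $\alpha_i\le q_id$ and $\sum_i\alpha_i\le kd$ occur, and for these $\sum_i\alpha_ig_i\le dG_k$. Bos and Levenberg (2018) develop a general theory of such bounds.

### 3.2 Products of Linear Forms

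A polynomial of degree $d$ in many variables may have depth much larger than $d$. For ellipsoids, we overcome this by showing that products of real quadratics are already asymptotically extremal, at all critical points at once. The averaging argument below is familiar from work on polarization constants (García-Vázquez and Villa, 1999).

For $\zeta\in\mathbb C^s$, let $\nu(\zeta)$ be the sum of the singular values of $(\operatorname{Re}\zeta\ \ \operatorname{Im}\zeta)$. Note that $\nu(\zeta)\ge\|\zeta\|$, with equality for real $\zeta$.

**Lemma 9.** Let $\mathcal Z\subset\mathbb C^s\setminus\{0\}$ be finite and let $\eta>0$. There are real vectors $\omega_1,\dots,\omega_M$ such that $\psi(\zeta):=\prod_l\omega_l^\top\zeta$ satisfies $|\psi|\le1$ on the real unit ball and
$$
|\psi(\zeta)|\ge\big(e^{-\eta}\nu(\zeta)\big)^M\quad\text{for all }\zeta\in\mathcal Z .
$$

**Proof.** We may assume $s\ge2$. Let $\omega$ be uniformly distributed on the real unit sphere. After multiplication by a unimodular scalar, $\zeta$ has orthogonal real and imaginary parts, with lengths $\alpha\ge\beta$ and $\alpha+\beta=\nu(\zeta)$. Jensen's formula gives
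$$
\frac1{2\pi}\int_0^{2\pi}\log|\alpha\cos t+\mathrm i\beta\sin t|\,dt=\log\frac{\alpha+\beta}2 .
$$
By rotational invariance, $\mathbb E\log|\omega^\top\zeta|=c_0+\log\nu(\zeta)$ for a finite constant $c_0$.

Choose $\tau>0$ such that $\mathbb E\log(|\omega^\top\zeta|+\tau)<c_0+\eta/2$ for real unit vectors $\zeta$. The integrand is uniformly Lipschitz in $\zeta$. Take independent samples $\omega_l$ and apply the strong law of large numbers on $\mathcal Z$ and on a fine finite net of the sphere. Almost surely, for large $M$, the average $\frac1M\sum_l\log|\omega_l^\top\zeta|$ is at most $c_0+\eta/2$ on the whole real sphere, and at least $c_0+\log\nu(\zeta)-\eta/2$ on $\mathcal Z$. Finally, rescale each $\omega_l$ by $e^{-c_0-\eta/2}$. ∎

### 3.3 Main Result

**Theorem 10.** Let Assumptions 1 and 3 hold.

**(a)** Let $\Omega$ be an ellipsoid as in Subsection 3.1 and let $k_j=1$ for all $j$. With $\theta_j:=G^+(\delta^j-c)$, the data are informative if and only if
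$$
\|\theta_j\|^2+|1-\theta_j^\top\theta_j|>\tfrac12\big(|\lambda_{j1}|^2+|\lambda_{j1}|^{-2}\big)\quad\text{for all }j.\tag{14}
$$

**(b)** Let $\Omega$ be a box as in Subsection 3.1. The data are informative if and only if
$$
\sum_{l=1}^k\log|\lambda_{jl}|<G_k(\delta^j)\quad\text{for all }j\text{ and }1\le k\le k_j.\tag{15}
$$

**(c)** Let $m=2$, let $\Omega$ be any compact set and let $k_j=1$ for all $j$. The data are informative if and only if
$$
\log|\lambda_{j1}|<V_\Omega(\delta^j)\quad\text{for all }j.\tag{16}
$$

In each case, a finite-dimensional periodic controller suffices.

**Proof.** *Necessity.* Take $H$ and $d$ from Theorem 7, so that $\|H^M\|_\Omega=O(\beta^M)$ with $\beta<1$. The entries of $H^M$ have degree at most $dM$. If $V_\Omega(\delta^j)$ is finite, we infer
$$
|\lambda_{j1}|^{dM}\le\|H(\delta^j)^M\|=O\big(\beta^Me^{dMV_\Omega(\delta^j)}\big).
$$
This proves (16) for every $m$ and $\Omega$. For ellipsoids it gives $\log|\lambda_{j1}|<v(\delta^j)$, which is equivalent to (14).

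For boxes, consider the matrix of all $k\times k$ minors of $H^M$. Its entries are $O(\beta^{kM})$ on $\Omega$, and its spectral radius at $\delta^j$ is at least $|\lambda_{j1}\cdots\lambda_{jk}|^{dM}$. Applying (13) and letting $M\to\infty$ yields (15).

*Sufficiency in (a).* By (12), $\nu(\theta_j^\pm)=e^{v(\delta^j)}>|\lambda_{j1}|$. Apply Lemma 9 to all the vectors $\theta_j^\pm$ with a sufficiently small $\eta$. Partition $\omega_l=(\omega_l',\omega_l'')$ with scalar $\omega_l''$, and define
$$
p(\delta):=\psi(\theta^+)\psi(\theta^-)=\prod_{l=1}^M\Big[(\omega_l'^\top\theta)^2-(\omega_l'')^2(1-\theta^\top\theta)\Big].
$$
For $\delta\in\Omega$, the vectors $\theta^\pm$ are real unit vectors. Hence $\|p\|_\Omega\le1$, while $|p(\delta^j)|>|\lambda_{j1}|^{2M}$.

Every real quadratic in $\delta$ has depth at most two. Indeed, a first multiplication with $\Delta$ produces all $\delta_i$, and a second one multiplies each $\delta_i$ by an arbitrary affine function of $\delta$. Thus $p$ has depth at most $2M$. After scaling by a factor slightly below one, it satisfies (5).

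*Sufficiency in (b).* Pad all vectors with zeros to a common length that is at least $q$ and at least each $k_j$. By (15), for small $\eta>0$, the vector $(\log|\lambda_{jl}|+2\eta)_{l\le k_j}$ is weakly majorized by $\gamma(\delta^j)$. It is therefore dominated entrywise by a convex combination of permutations of $\gamma(\delta^j)$ (Marshall et al., 2011). Approximating the weights by rationals with a common denominator $M$, we obtain permutation matrices $Q_{j1},\dots,Q_{jM}$ with
$$
\frac1M\sum_{t=1}^M\big(Q_{jt}\gamma(\delta^j)\big)_l\ge\log|\lambda_{jl}|+\eta\qquad(l\le k_j).\tag{17}
$$
We use the same permutations at conjugate points, and fix real polynomial matrices $Q_t$ with $Q_t(\delta^j)=Q_{jt}$.

Let $C_a$ be the diagonal matrix that lists $(2+T_a(\sigma_i))/3$ exactly $q_i$ times for each $i$, padded with ones. It has depth at most $a$, and $\|C_a\|_\Omega\le1$. As $a\to\infty$, its $l$-th diagonal entry at $\delta^j$ has modulus $\exp(a\gamma_l(\delta^j)+O(1))$. Define
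$$
H:=c_1\prod_{t=1}^MQ_tC_aQ_t^\top ,
$$
where $c_1>0$ is independent of $a$ and so small that $\|H\|_\Omega<1$. The depth of $H$ is at most $d=aM+O(1)$. The matrix $H(\delta^j)$ is diagonal. By (17), its $l$-th entry has modulus at least $|\lambda_{jl}|^de^{\eta aM-O(1)}$ for $l\le k_j$. Hence (5) holds for large $a$.

*Sufficiency in (c).* Every real polynomial of degree at most $d$ in two variables has depth at most $d$. To see this, write it as $\sum_{t=0}^d\alpha_t(\delta_1)\delta_2^{d-t}$ with $\deg\alpha_t\le t$. One channel produces $\delta_1^t$ in step $t$. In parallel, a second channel runs Horner's scheme in $\delta_2$, which needs $\alpha_t$ only after step $t$.

By (16), there are polynomials $p_j$ of degree at most $d_j$ with $\|p_j\|_\Omega\le1$ and $|p_j(\delta^j)|>|\lambda_{j1}|^{d_j}$. Let $\ell_j$ be Lagrange polynomials of degree at most $J$ for the critical points, and put
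$$
p:=\sum_j\lambda_{j1}^d\,\ell_j\cdot\big(p_j/p_j(\delta^j)\big)^{\lfloor(d-J)/d_j\rfloor}.
$$
Then $\deg p\le d$, $p(\delta^j)=\lambda_{j1}^d$, and $\|p\|_\Omega\to0$ as $d\to\infty$. By conjugate symmetry, taking real parts of the coefficients preserves these properties. This gives (5) for large $d$. ∎

**Remark 11.** Assumption 3 cannot simply be dropped from part (b). Consider $y=x$ and
$$
x_1(k+1)=e^{1.9}x_1(k)+\delta_1u_1(k)+\delta_2u_2(k),\qquad x_2(k+1)=e\,x_2(k)+\delta_1u_1(k),
$$
where $e$ is Euler's number, on a box with $g_1(0)=2$ and $g_2(0)=1$. The critical parameters form the line $\delta_1=0$, and (15) holds at all of them.

Suppose that $\|\Phi_N\|_\Omega\le1$ for all large $N$. On the critical line, $\Phi_N$ is triangular with diagonal $(p(\delta_2),e^N)$, and $p(0)=e^{1.9N}$. Up to polynomial factors, (13) with $k=2$ gives $|p|\le e^N$ where $g_2=0$, and (13) with $k=1$ gives $|p|\le e^{2N}$ where $g_2=2$. The three-circles theorem then bounds $|p(0)|$ by a polynomial multiple of $e^{1.5N}$, a contradiction. The data are therefore not informative.

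### 3.4 Measurement Noise

With noisy outputs, $\Omega$ is usually neither an ellipsoid nor a box. The lifted data equation still provides a polynomial of low depth, since the controller can replay the experiment in its evaluation phase. Let $y_*$ be the stacked recorded output, and let $\hat y(\delta)$ be the noise-free response of (1) to the recorded input and initial state.

**Corollary 12.** Let Assumptions 1 and 3 hold with $k_j=1$ for all $j$. Suppose that $\|y_*-\hat y(\delta)\|\le\varepsilon$ on $\Omega$ for some $\varepsilon>0$. Then the data are informative if
$$
\|y_*-\hat y(\delta^j)\|>\varepsilon\,|\lambda_{j1}|^{h-1}\quad\text{for all }j .
$$

**Proof.** The residual $\zeta(\delta):=(y_*-\hat y(\delta))/\varepsilon$ has depth at most $h-1$. Apply Lemma 9 to the vectors $\zeta(\delta^j)$ with small $\eta$. Then $\psi(\zeta(\delta))$ has depth at most $M(h-1)$, and it satisfies (5) after scaling by a factor slightly below one. ∎

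This condition applies to any number of parameters, but it is only sufficient.

## 4. EXAMPLE

Let $m=3$, $n=6$, $y=x$, $z=u$ and
$$
x_j(k+1)=\lambda_jx_j(k)+\sum_{i=1}^3j^{\,i-1}(\delta_i-\delta_i^j)\,u_i(k),\qquad \lambda_j=2+\frac j{100},
$$
where
$$
\delta^1=-\delta^2=(1,0,0),\qquad \delta^3=-\delta^4=\tfrac1{\sqrt3}(1,1,1),\qquad \delta^5=-\delta^6=\tfrac1{\sqrt3}(1,-1,1).
$$
Assumption 1 holds, and the critical parameters are these six points, each with the single fixed mode $\lambda_j$.

Suppose that one step with $u=(1,1,1)$ is recorded under $w=\Delta z+n_*$ with $\|n_*\|\le\varepsilon$, and that the reconstructed $w$ is zero. Without further prior bounds, $\Omega$ is the ball of radius $\varepsilon$. By Theorem 10(a), the data are informative exactly if
$$
\varepsilon<\frac2{\lambda_6+\lambda_6^{-1}}\approx0.786 .
$$
Replacing the ball with its enclosing box lowers the threshold to about $0.454$, by Theorem 10(b).

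Time-invariant controllers of any order tolerate far less noise. For $\delta=(s,0,0)$, such a controller gives a reversed characteristic polynomial of the form $\chi_0(\mu)-s\chi_1(\mu)$. Robust stability means that $f:=\varepsilon\chi_1/\chi_0$ is analytic in the unit disc and omits all real values of modulus at least one. The fixed modes force $f(1/\lambda_1)=\varepsilon$ and $f(1/\lambda_2)=-\varepsilon$. Writing $f=2\varphi/(1+\varphi^2)$ with a self-map $\varphi$ of the disc, the Schwarz–Pick lemma yields
$$
\varepsilon\le\frac{\lambda_2-\lambda_1}{\lambda_1\lambda_2-1}<0.0033 .
$$
Periodic control thus increases the admissible noise level by a factor of more than 200.

## 5. CONCLUSIONS

Under two rank conditions and a finiteness hypothesis, informativity for stabilization by linear feedback depends on the plant only through its uncertainty structure and its unstable fixed modes at complex parameters. This leads to exact tests for boxes and, with one such mode per critical parameter, for ellipsoids of any dimension and arbitrary compact planar sets.

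The results concern stabilizability only. The constructed periods and gains can be very large, and no performance bound is claimed. We do not know whether (16) is sufficient for every compact set when $m\ge3$ and all $k_j=1$, or even for the intersection of a box with an ellipsoid. Plants that violate Assumption 1 or 3 also remain to be treated.
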